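\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\dw}{\mathsf d_2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\title[Sampling the Fourier dual]{Sampling the Fourier Dual of Gaussian
Graphical Models and Gaussian Free Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Fourier transform takes the density of $\cN(0,\Sigma)$ to a multiple of
the density of $\cN(0,\Sigma^{-1})$. We ask what this operation costs when it
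is performed on data. How many observations of a $d$-dimensional Gaussian
Graphical Model with unknown covariance are needed to produce $m$ independent
samples of its dual, with vanishing error in total variation? We show that
there is a sharp threshold at
\[ n_*=d+\bigl(d^{1/3}+m^{1/3}\bigr)^3 . \]
Asymptotically, one dual sample costs $2d$ observations and $d$ dual samples
cost $9d$. The known method, based on inverting a Wishart matrix, requires
$n\gg d^3$. The same threshold holds for the regularised precision matrix
$L^{(\eta)}$ of Ghosh, Mukherjee, Tran and Gangopadhyay, for every $\eta$. Our
sampler multiplies the inverse square root of the sample covariance by an
independent random matrix whose squared singular values have a log-concave
law. It needs no assumption on sparsity or conditioning. For Gaussian Free
Fields on unknown weighted networks, we show that the cost is of exact order
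$d+m$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Gaussian Graphical Models and Gaussian Free Fields}
A Gaussian Graphical Model (GGM) on $d$ vertices is a law $\cN(0,\Sigma)$
whose graph is read from the non-zero entries of the precision matrix
$\Sigma^{-1}$. The graph will be unknown and unrestricted, so $\Sigma$ may be
any positive definite matrix.

An important special case is the massive Gaussian Free Field (GFF) on a
network with weights $a_{ij}\ge0$. Here $\Sigma^{-1}=L+\mu I$, where $L$ is the
Laplacian and $\mu>0$ is the mass. The same network carries a second Gaussian
field,
\begin{equation}\label{eq:current}
 \sum_{i<j}\sqrt{a_{ij}}\,g_{ij}(e_i-e_j)+\sqrt\mu\,\sum_i g_ie_i
 \ \sim\ \cN(0,L+\mu I),
\end{equation}
where the $g$'s are independent standard normals. It records the net inflow at
each vertex when the edges carry independent random currents. Its variances
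encode the cuts of the network, whereas those of the GFF encode effective
resistances.

\subsection{The Fourier dual of a Gaussian field}
We call $\cN(0,\Sigma^{-1})$ the \emph{dual} of $\cN(0,\Sigma)$. Ghosh,
Mukherjee, Tran and Gangopadhyay \cite{GMTG} estimate a network by carrying out
the Fourier transform stochastically. They pair an observation
$X\sim\cN(0,\Sigma)$ with an independent frequency $Y\sim\cN(0,\eta I)$. Their
basic identity can be written, for bounded $\psi$, as
\begin{equation}\label{eq:weights}
 \E\bigl[e^{i\langle Y,X\rangle}\psi(Y)\bigr]
 =c_\eta\int\psi\,d\cN(0,L^{(\eta)}),\qquad
 L^{(\eta)}=(\Sigma+\eta^{-1}I)^{-1},
\end{equation}
where $c_\eta=\det(I+\eta\Sigma)^{-1/2}$. We set $L^{(\infty)}=\Sigma^{-1}$.

Thus $Y$ is a sample of $\cN(0,L^{(\eta)})$ that comes with a complex weight.
The weights have modulus one and mean $c_\eta$, and $c_\eta\le2^{-d/2}$ once
$\eta\ge\|\Sigma^{-1}\|$. This suggests a question:
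\emph{how many observations are needed to produce unweighted samples of the
dual field?}

A \emph{sampler} is a randomised map from $\R^{d\times n}$ to $\R^{d\times m}$
that does not depend on $\Sigma$. Its input $X$ has $n$ independent columns
with law $\cN(0,\Sigma)$, and we denote its output by $Z$. For
$\eta\in(0,\infty]$ define
\begin{equation}\label{eq:delta}
 \delta_\eta(d,m,n)=\inf_{\text{samplers}}\ \sup_{\Sigma\succ0}\
 \TV\bigl(\mathrm{Law}(Z),\ \cN(0,L^{(\eta)})^{\otimes m}\bigr).
\end{equation}
This is a deficiency in the sense of Le Cam \cite{LeCam}. If it is small, then
even someone who knows $\Sigma$, and is shown only $Z$, cannot distinguish $Z$
from $m$ independent dual samples.

\subsection{A survey on transformations of Gaussian samples}

\subsubsection{Sample amplification}
Learning $\cN(0,\Sigma)$ in total variation takes order $d^2$ observations.
Axelrod, Garg, Han, Sharan and Valiant \cite{AGHSV} show that $n$ observations
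can nevertheless be turned into $n+\Theta(n/d)$ observations of the
\emph{same} law, with small constant error. Their procedure leaves the sample
covariance unchanged. Like them, we prove lower bounds by placing a prior on
the parameter.

\subsubsection{Inverting a Wishart matrix}
The closest earlier work is that of Brennan and Bresler
\cite[Section 9]{BB}. To turn a positive spike in a covariance matrix into a
negative one, they invert the sample covariance and treat the result as a
Wishart matrix. They justify this by showing that suitably matched Wishart and
inverse Wishart laws are close when $n\gg d^3$. For the different task of
mapping spiked covariance models to spiked Wigner models, Bresler and Harbuzova
\cite{BH} go below $d^3$. We are not aware of earlier work on the optimal
sample size in \eqref{eq:delta}.

\subsubsection{Free deconvolution and matrix integrals}
Removing the effect of a random matrix factor from a limiting spectrum is known
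as free deconvolution; see \cite{ATV}. Closeness in total variation is a much
stronger requirement than equality of limiting spectra. Our construction uses
two other classical ingredients. One is the system of differential equations
for Bessel functions of a matrix argument \cite[Chapter 7]{Muirhead}. The other
is the large-dimension solution of the external field problem by Br\'ezin and
Gross \cite{BG}. The function $H_0$ below is a real, rectangular version of
their formula, with an imaginary source.

\subsection{Our contributions and future directions}
We prove that \eqref{eq:delta} has a sharp threshold at
\[ n_*(d,m)=d+\bigl(d^{1/3}+m^{1/3}\bigr)^3 , \]
for every $\eta$ and for all relative sizes of $m$ and $d$
(Theorem~\ref{thm:main}). The lower bound applies to all samplers. In
particular, $n$ observations can be converted into $(1-o(1))n$ dual samples as
soon as $n\gg d$, in place of $n\gg d^3$.

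For networks we determine the order of the cost (Theorem~\ref{thm:net}), but
not its constant. We also leave open the rate at which the error vanishes and
the width of the critical window. The same question can be asked for other
functions of $\Sigma$, for instance a change in the mass of a GFF.

\section{Sampling the dual field}\label{sec:method}

Adding independent $\cN(0,\eta^{-1}I)$ noise to each observation turns its
precision matrix into $L^{(\eta)}$. Hence $\delta_\eta\le\delta_\infty$, and it
suffices to construct samplers for $\eta=\infty$. We write $\cW_d(n,\Sigma)$
for the Wishart law, and
\[
 W=XX^\top,\quad k=\min(d,m),\quad K=\max(d,m),\quad N=n-d,\quad M=n+m=k+K+N .
\]

\subsection{Reduction to a wave equation}
Our sampler has the form
\begin{equation}\label{eq:sampler}
 Z=W^{-1/2}\,\Xi ,
\end{equation}
where $\Xi\in\R^{d\times m}$ is independent of the data and has a density
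$f(\xi^\top\xi)$. With $f$ we associate the function $\Phi(A)=f(A^\top A)$ on
the larger space $\R^{M\times m}$, and the $m\times m$ matrix
\[
 (\square\Phi)_{ij}=\sum_{l=1}^M
 \frac{\partial^2\Phi}{\partial A_{li}\,\partial A_{lj}} .
\]
Proposition~\ref{prop:stein} will bound the error of \eqref{eq:sampler} by the
residual in the equation
\begin{equation}\label{eq:wave}
 \square\Phi+\Phi I_m=0 .
\end{equation}
The plane waves $\exp(i\tr O^\top A)$ with $O^\top O=I_m$ solve
\eqref{eq:wave}. So does their average over $O$, a matrix Bessel function, but
it changes sign. We therefore look for a positive approximate solution. Above
the threshold, the corresponding law of $\Xi$ will concentrate in a region
where the approximation is valid.

\subsection{A positive approximate solution}\label{sec:H}
Let $\nu$ be a compactly supported probability measure on $[0,\infty)$. Let
$b=b(\nu)$ be the number to the right of its support that satisfies
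\begin{equation}\label{eq:b}
 \int\frac{\nu(dy)}{p(y)}=2,\qquad\text{where } p(y)=\sqrt{b-y}.
\end{equation}
There is at most one such number, and it exists whenever $\nu$ has finite
support. Put
\begin{equation}\label{eq:w}
 w_\nu(x)=\frac12\int\frac{\nu(dy)}{p(y)\,(p(x)+p(y))} .
\end{equation}
For $x\in[0,\infty)^M$ let $\nu_x=M^{-1}\sum_i\delta_{x_i}$. Shorter vectors
are always padded with zeros. With $b=b(\nu_x)$ and $p_i=p(x_i)$, define
\begin{equation}\label{eq:H}
\begin{split}
 H_0(x)&=\frac{M^2b}2-M\sum_{i=1}^Mp_i+\frac14\sum_{i,j=1}^M\log(p_i+p_j),\\
 H(x)&=H_0(x)+\frac12\sum_{i=1}^M\int_0^{x_i}h .
\end{split}
\end{equation}
Here $h$ is a fixed polynomial, which will cancel the leading error term.

We use these functions in the regime
\begin{equation}\label{eq:regime}
 M\to\infty,\qquad \frac{(k,K,N)}M\to(\alpha,\beta,\gamma),\qquad
 0\le\alpha<\beta,\qquad \gamma^{1/3}>\alpha^{1/3}+\beta^{1/3}.
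\end{equation}
Note that $\alpha+\beta+\gamma=1$. The limiting spectrum of $\Xi$ is governed
by the function
\begin{equation}\label{eq:F}
 F(u)=\frac{(\alpha+u)(\beta+u)(\gamma-u)}{u}.
\end{equation}

\begin{lemma}[The limiting spectrum]\label{lem:spectrum}
Under \eqref{eq:regime} there are numbers $0<x_-\le x_+<b_*$ and a measure
$\rho$ of mass $\alpha$, with a continuous density supported in $[x_-,x_+]$,
such that the following holds. The measure $\nu_*=(1-\alpha)\delta_0+\rho$ has
$b(\nu_*)=b_*$. With $w_*=w_{\nu_*}$, the function
\[
 U(x)=2\int\log|x-y|\,\rho(dy)+(\beta-\alpha)\log x-\int_0^xw_*
\]
is increasing on $(0,x_-]$, constant on $[x_-,x_+]$, and strictly decreasing on
$[x_+,b_*)$.
\end{lemma}

For $\alpha>0$, the proof shows that $x_-,x_+,b_*$ are the critical values of
$F$. The density of $\rho$ on $(x_-,x_+)$ is $|\Im u|/(\pi x)$, where $u$ is a
non-real root of $F(u)=x$.

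Fix $r_0,r_1$ with $x_+<r_0<r_1<b_*$. Let $\dw$ be the quadratic Wasserstein
distance, and let $\cU$ be the set of probability measures $\nu$ on $[0,r_1]$
with $\dw(\nu,\nu_*)\le\tau$. For $b>r_1$, the integral in \eqref{eq:b} is
strictly decreasing in $b$ and continuous in $\nu$. We may therefore fix
$\tau>0$ so small that $b(\nu)$ exists on $\cU$, is continuous there, and stays
in a compact subset of $(r_1,\infty)$. Then $w_\nu$ and each of its derivatives
are bounded and jointly continuous on $\cU\times[0,r_1]$.

In one dimension, $\dw$ is the $L^2$ distance between quantile functions. Hence
$x\mapsto\dw(\nu_x,\nu_*)$ is convex and $M^{-1/2}$-Lipschitz on ordered
vectors, and
\[ \mathcal C=\{x_1\ge\dots\ge x_k\ge0:\ \nu_x\in\cU\} \]
is convex. It has non-empty interior for large $M$.

\medskip\noindent\textbf{The sampler.}
Draw $x$ from the law $P$ on $\mathcal C$ with density proportional to
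\begin{equation}\label{eq:P}
 e^{-H(x)}\prod_{i<j\le k}(x_i-x_j)\ \prod_{i\le k}x_i^{(K-k-1)/2}.
\end{equation}
Let $\Xi$ have singular values $M\sqrt{x_1},\dots,M\sqrt{x_k}$ and independent
Haar distributed left and right singular vectors. Output $Z=W^{-1/2}\Xi$.

\medskip
By the usual Jacobian formula, $\Xi$ has Lebesgue density proportional to
$e^{-H}\mathbf 1_{\mathcal C}$.

\subsection{A vanilla sampler}
The obvious alternative is to estimate $\Sigma^{-1}$ by a multiple of $W^{-1}$
and to sample from the estimate. This gives
\begin{equation}\label{eq:plugin}
 Z_{\rm plug}=t\,W^{-1/2}G ,
\end{equation}
where $t>0$ and $G$ is a standard Gaussian $d\times m$ matrix. Here the
fluctuations of $W$ are added to those of $G$, which already have the size
required of the output. Section~\ref{sec:net} quantifies the loss.

\section{Theoretical guarantees}

\subsection{Error bounds via integration by parts}
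We first relate the error of a sampler to equation \eqref{eq:wave}.

\begin{proposition}\label{prop:stein}
Let $N\ge2$, and let $\Xi$ have density $f(\xi^\top\xi)$. Suppose that
$\Phi(A)=f(A^\top A)$ is $C^2$ with compact support in $\R^{M\times m}$, and
write $\square\Phi(A)+\Phi(A)I_m=D(A^\top A)$. Then, for every $\Sigma\succ0$,
the output \eqref{eq:sampler} satisfies
\[
 \TV\bigl(\mathrm{Law}(Z),\cN(0,\Sigma^{-1})^{\otimes m}\bigr)
 \le\frac1{\sqrt{N-1}}\int_{\R^{d\times m}}\|\xi D(\xi^\top\xi)\|_F\,d\xi .
\]
\end{proposition}

The next three statements assume \eqref{eq:regime}. Their constants may depend
on the fixed choices in Section~\ref{sec:H}. We regard $H$ as a function of
$A\in\R^{M\times m}$ through the eigenvalues $x_1,\dots,x_m$ of $A^\top A/M^2$,
and we set
\[
 \cT_\nu h(x)=2xw_\nu(x)h(x)-\int\frac{xh(x)-yh(y)}{x-y}\,\nu(dy).
\]

\begin{proposition}[The residual]\label{prop:residual}
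The function $H$ is smooth in $A$. Uniformly over $A$ with $\nu=\nu_x\in\cU$,
the matrix $e^H\square e^{-H}+I_m$ is diagonal in an eigenbasis of $A^\top A$,
with entries
\[
 \frac1M\bigl(\cT_\nu h(x_i)-x_iw_\nu'(x_i)\bigr)+O(M^{-2}).
\]
\end{proposition}

A residual of order $1/M$ contributes a constant to the bound in
Proposition~\ref{prop:stein}. The next lemma allows us to make this constant
arbitrarily small. Put $\sigma(dx)=x\,\nu_*(dx)$.

\begin{lemma}\label{lem:dense}
The functions $\cT_{\nu_*}h$, with $h$ a polynomial, are dense in
$L^2(\sigma)$.
\end{lemma}

\subsection{Concentration of the spectrum of $\Xi$}
The Hessian of $H_0$ turns out to be the Laplacian of a weighted complete
graph. This gives the convexity behind the following result.

\begin{proposition}[Concentration of $P$]\label{prop:conc}
For large $M$, the law $P$ is log-concave. For each $t>0$ there is $c>0$ such
that, for large $M$,
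\[ P\bigl(\dw(\nu_x,\nu_*)>t\ \text{ or }\ x_1>r_0\bigr)\le e^{-cM}. \]
\end{proposition}

\subsection{A sharp threshold for the sample size}
We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $\varepsilon\in(0,1)$. Consider any sequence of parameters $(d,m,n,\eta)$
with $d+m\to\infty$ and $\eta\in(0,\infty]$.
\begin{enumerate}
\item[(i)] If $n\ge(1+\varepsilon)\,n_*(d,m)$, then $\delta_\eta(d,m,n)\to0$.
\item[(ii)] If $n\le(1-\varepsilon)\,n_*(d,m)$, then
$\liminf\delta_\eta(d,m,n)>0$. If in addition $m/d$ stays bounded away from $0$
and $\infty$, then $\delta_\eta(d,m,n)\to1$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $m=1$, part (i) is elementary. Take $n=2d$ and $Z=d\,W^{-1/2}\theta$, with
$\theta$ a uniform unit vector. For $\Sigma=I$, the vector $Z$ is rotation
invariant and $\|Z\|^2$ has the law of $d^2/\chi^2_{d+1}$. By the local central
limit theorem, this law is close to $\chi^2_d$ in total variation.
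\end{remark}

\begin{remark}
The matrix $\Xi$ can be drawn before the data are seen. The law \eqref{eq:P} is
log-concave on a convex body, and evaluating $H$ requires solving only the
scalar equation \eqref{eq:b}. Standard algorithms for log-concave laws, such as
those of \cite{LV}, can therefore be used to draw it.
\end{remark}

\section{Networks and spiked models}\label{sec:net}

\subsection{Sampling the dual of a Gaussian Free Field}
Define $\delta^{\rm net}(d,m,n)$ as in \eqref{eq:delta} with $\eta=\infty$, but
take the supremum only over $\Sigma=(L+\mu I)^{-1}$, where $L$ is a weighted
Laplacian and $\mu>0$. The task is now to simulate \eqref{eq:current} from
observations of the GFF.

\begin{theorem}\label{thm:net}
If $n\ge5(d+m)$ and $d+m\to\infty$, then $\delta^{\rm net}(d,m,n)\to0$.
Conversely, there is an absolute constant $c>0$ such that
$\delta^{\rm net}(d,m,n)\ge c$ whenever $d\ge1/c$ and $n\le c(d+m)$.
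\end{theorem}

Theorem~\ref{thm:main} also applies to the setting of \cite{BB}. For an unknown
unit vector $v$ and unknown $\theta\ge0$, the sampler turns observations of
$\cN(0,I+\theta vv^\top)$ into observations of
$\cN(0,I-\frac\theta{1+\theta}vv^\top)$. When $n\ge3d$, only a constant factor
is lost in the sample size.

\subsection{Comparison to the vanilla sampler}
For $m=d$, the threshold is $9d$. The vanilla sampler fails with any
subquadratic number of observations, even on the empty network.

\begin{proposition}\label{prop:plugin}
Let $\Sigma=I$, $m=d\to\infty$ and $2d\le n=o(d^2)$. For every choice of $t$,
the total variation error of \eqref{eq:plugin} tends to $1$.
\end{proposition}

\section{Detailed proofs of theoretical results}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] For a standard Gaussian vector $G$, one has
$\operatorname{Var}\psi(G)\le\E\|\nabla\psi(G)\|^2$ and
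$\E|\psi(G)-\E\psi(G)|\le\sqrt{\pi/2}\;\E\|\nabla\psi(G)\|$; see
\cite{BGL,Pisier}.
\item[(F2)] Let $P\propto e^{-V}$ on a convex set, with
$\nabla^2V\succeq\lambda I$. Every $1$-Lipschitz $\psi$ satisfies
$P(\psi>\E_P\psi+t)\le e^{-\lambda t^2/2}$. Also
$\dw(Q,P)^2\le\lambda^{-2}\E_Q\|\nabla\log(dQ/dP)\|^2$, by the logarithmic
Sobolev and transportation inequalities \cite{BGL}.
\item[(F3)] The empirical measure of a one-dimensional logarithmic gas
converges in probability to its equilibrium measure. A measure of the right
mass and finite energy is the equilibrium measure if the first variation of the
limiting log-density is maximal on its support. See \cite[Section 2.6]{AGZ},
and \cite[Sections 5.3--5.5]{HP} for densities containing powers of the $x_i$.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:stein}}
\begin{proof}
Write $W=\Sigma^{1/2}W_0\Sigma^{1/2}$ with $W_0\sim\cW_d(n,I)$. Then
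$W^{-1/2}=\Sigma^{-1/2}W_0^{-1/2}O$ for an orthogonal matrix $O$ depending on
$W$. The law of $\Xi$ is invariant under left rotations, so $Z$ has the law of
$\Sigma^{-1/2}W_0^{-1/2}\Xi$. We may thus assume $\Sigma=I$.

Tilting $\cW_d(n,I)$ by $(\det W)^{m/2}$ gives $\cW_d(M,I)$. Let $\Gamma$ be a
standard Gaussian $M\times d$ matrix and $c_0=\E(\det W)^{m/2}$. The density of
$Z$ is
\[
 q(z)=\E\bigl[(\det W)^{m/2}f(z^\top Wz)\bigr]=c_0\,\E\,\Phi(\Gamma z).
\]
Gaussian integration by parts in $\Gamma$ gives
$\nabla q(z)=c_0\E[\Gamma^\top\nabla\Phi(\Gamma z)]
=c_0\,z\,\E\,\square\Phi(\Gamma z)$. Therefore
\[ \nabla q(z)+zq(z)=\E\bigl[(\det W)^{m/2}\,zD(z^\top Wz)\bigr]. \]
Apply the second inequality in (F1) to the ratio of $q$ to the standard
Gaussian density, and substitute $\xi=W^{1/2}z$. The total variation distance
is at most
\[
 \int\|\nabla q+zq\|_F\,dz
 \le\int\E\|W^{-1/2}\xi D(\xi^\top\xi)\|_F\,d\xi .
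\]
The claim follows from the Cauchy--Schwarz inequality and
$\E W^{-1}=I/(N-1)$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:spectrum} and~\ref{lem:dense}}
The threshold comes from the following computation. Let
$\alpha,\beta,\gamma>0$. Then
\begin{equation}\label{eq:Fprime}
 u^2F'(u)=u^2(\gamma-\alpha-\beta-2u)-\alpha\beta\gamma .
\end{equation}
The supremum over $u>0$ is $(\gamma-\alpha-\beta)_+^3/27-\alpha\beta\gamma$,
which has the sign of $\gamma-\alpha-\beta-3(\alpha\beta\gamma)^{1/3}$. Factor
$x^3+y^3+z^3-3xyz$ at $(x,y,z)=(\gamma^{1/3},-\alpha^{1/3},-\beta^{1/3})$. This
shows that
\begin{equation}\label{eq:sign}
 \sup_{u>0}u^2F'(u)\quad\text{has the sign of}\quad
 \gamma^{1/3}-\alpha^{1/3}-\beta^{1/3}.
\end{equation}

We also need a form of Liouville's theorem. Subscripts $\pm$ on a function
denote its boundary values from above and below.
\begin{enumerate}
\item[(L)] Let $\psi$ be analytic off $[b_*,\infty)$, with continuous boundary
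values satisfying $\psi_++\psi_-=0$, and let $\psi(z)=O(|z|^{1/2})$ at
infinity. Then $\psi$ is a constant multiple of $\sqrt{b_*-z}$.
\end{enumerate}
Indeed, $p\mapsto\psi(b_*-p^2)$ extends from $\Re p>0$ to an odd entire
function of linear growth.

\begin{proof}[Proof of Lemma~\ref{lem:spectrum}]
If $\alpha=0$, take $\rho=0$ and $b_*=1/4$. Then
$xU'(x)=\beta-\frac12+\sqrt{1/4-x}$. Since $0<\beta<1/2$, the lemma holds with
$x_-=x_+=\beta\gamma$.

Let $\alpha>0$. By \eqref{eq:Fprime} and \eqref{eq:sign}, $F$ has a local
minimum at $s_+$ and a local maximum at $s_*$, where $0<s_+<s_*<\gamma$. Its
third critical point $s_-\in(-\beta,-\alpha)$ gives its maximum on the negative
axis. Put $x_\pm=F(s_\pm)$ and $b_*=F(s_*)$. These numbers are positive, and
$x_+<b_*$. The equation $F(u)=x_+$ already has three positive roots, counted
with multiplicity, so $x_-<x_+$.

For $\Im z>0$, the three roots of $F(u)=z$ are simple and non-real. They define
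analytic functions that extend continuously to the real line. Let $u_1$ be the
root with $zu_1(z)\to\alpha\beta\gamma$ at infinity, and let $u_3$ be the root
with $u_3(0)=\gamma$. Following simple roots along the real line gives
\[
 u_1\in(0,s_+)\ \text{ on }(x_+,\infty),\qquad
 u_3\in(s_*,\infty)\ \text{ on }(-\infty,b_*).
\]
In particular, these are different roots. The remaining root $u_2$ equals
$\bar u_1$ on $(x_-,x_+)$, lies in $(s_+,s_*)$ on $(x_+,b_*)$, and equals
$\bar u_3$ on $(b_*,\infty)$. All three roots are real on $(-\infty,x_-)$, and
\begin{equation}\label{eq:vieta}
 u_1+u_2+u_3=\gamma-\alpha-\beta .
\end{equation}

The imaginary part of $u_1$ does not vanish in the upper half-plane, so it is
negative there. By the Nevanlinna representation,
$u_1(z)=\int(z-y)^{-1}\sigma(dy)$ for a positive measure $\sigma$ with a
continuous density on $[x_-,x_+]$. Consequently $u_1$ decreases on
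$(-\infty,x_-)$. On this interval it must be the root in $(s_-,0)$, while
$u_2<s_-$. In particular $u_1(0)=-\alpha$. Thus $\rho(dy)=\sigma(dy)/y$ has
mass $\alpha$, and
\begin{equation}\label{eq:stieltjes}
 \int\frac{z\,\rho(dy)}{z-y}=\alpha+u_1(z),\qquad
 \int\frac{z\,\nu_*(dy)}{z-y}=1+u_1(z).
\end{equation}

Now put $p(z)=\sqrt{b_*-z}$ and
\[ v(z)=\frac z2\int\frac{\nu_*(dy)}{p(y)(p(z)+p(y))}. \]
On $[b_*,\infty)$ we have $p_-=-p_+$, so $v_++v_-=1+u_1$ by
\eqref{eq:stieltjes}. The function $\gamma-u_3$ extends by reflection to the
complement of $[b_*,\infty)$. By \eqref{eq:vieta}, the sum of its boundary
values is $2\gamma-u_2-u_3=1+u_1$ as well. Both functions are $O(|z|^{1/2})$
and vanish at $0$. Applying (L) to their difference gives
\[ v=\gamma-u_3 . \]
As $z\to-\infty$, we have $u_3\sim p$ and
$v\sim-\frac p2\int\nu_*(dy)/p(y)$. Hence \eqref{eq:b} holds. This proves that
$b(\nu_*)=b_*$ and $v(x)=xw_*(x)$.

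Finally, for $x\in(0,b_*)$, equations \eqref{eq:stieltjes} and
\eqref{eq:vieta} give
\[ xU'(x)=2(\alpha+\Re u_1)+\beta-\alpha-(\gamma-u_3)=\Re(u_1-u_2). \]
This is positive on $(0,x_-)$, zero on $(x_-,x_+)$, and negative on
$(x_+,b_*)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
If $\alpha=0$, then $\sigma=0$ and there is nothing to prove. Otherwise let
$g\in L^2(\sigma)$ be orthogonal to all the functions in question. For $z<0$,
the function $h_z(x)=1/(z-x)$ is a $C^1$ limit of polynomials on $[0,r_1]$.
Thus, by \eqref{eq:stieltjes}, $g$ is orthogonal to
\[ \cT_{\nu_*}h_z(x)=\frac{2v(x)-1-u_1(z)}{z-x}. \]
Put $\hat g(z)=\int g(x)(z-x)^{-1}\sigma(dx)$ and $E=2v-1-u_1$. The
orthogonality reads
\[ E(z)\hat g(z)=2\int\frac{v(z)-v(x)}{z-x}\,g(x)\,\sigma(dx). \]
The identity extends analytically, and its right side is analytic off
$[b_*,\infty)$. On this half-line, $\hat g$ is analytic and $E_++E_-=0$. Also
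$E\hat g=O(|z|^{-1/2})$, so (L) gives $E\hat g=0$. Since $E\sim-2p$ at
$-\infty$, we get $\hat g=0$. Hence $g=0$.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:residual} and~\ref{prop:conc}}
We begin with the algebraic properties of $w_\nu$ and $H_0$.

\begin{lemma}\label{lem:algebra}
Suppose that $b(\nu)$ exists. For $x<b(\nu)$, the function $w=w_\nu$ satisfies
\begin{equation}\label{eq:planar}
 \int\frac{xw(x)-yw(y)}{x-y}\,\nu(dy)=1+xw(x)^2 .
\end{equation}
For a vector $x$, take $\nu=\nu_x$ and $c_{ij}=1/(8p_ip_j(p_i+p_j)^2)$. Then
\begin{equation}\label{eq:derivs}
\begin{gathered}
 \partial_iH_0=\frac M2w(x_i),\qquad
 \partial_i\partial_jH_0=-c_{ij}\quad(i\ne j),\\
 \partial_i^2H_0=\sum_{j\le M,\ j\ne i}c_{ij}=\frac M2w'(x_i)-c_{ii}.
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:b}, $\nu(dy)/(2p(y))$ is a probability measure. Let $y,y'$ be
independent with this law, and put $p=p(x)$, $q=p(y)$, $r=p(y')$. Then
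$w(x)=\E(p+r)^{-1}$. Using $x=b-p^2$ and $y=b-q^2$, we find
\[
 \frac{xw(x)-yw(y)}{x-y}=\E_r\frac{b+pq+pr+qr}{(p+q)(p+r)(q+r)} .
\]
To integrate against $\nu$, we multiply by $2q$ and take the expectation. By
symmetry, $2q$ may be replaced by $q+r$. The result is
\[
 \E\frac{b+pq+pr+qr}{(p+q)(p+r)}=1+\E\frac{b-p^2}{(p+q)(p+r)}=1+xw(x)^2 .
\]

Next, treat $b$ as a free variable in \eqref{eq:H}. Then
\[ \partial_bH_0=\frac18\Bigl(2M-\sum_i\frac1{p_i}\Bigr)^2 . \]
At $b=b(\nu_x)$ this vanishes together with all its first derivatives. So the
first two derivatives of $H_0$ in $x$ may be computed with $b$ held fixed. This
gives
\[
 \partial_iH_0=\frac M{2p_i}-\frac1{4p_i}\sum_j\frac1{p_i+p_j}.
\]
Substituting $2M=\sum_j1/p_j$ yields $\frac M2w(x_i)$. Differentiating the
display in $x_j$ yields $-c_{ij}$. Adding a constant to all $M$ coordinates
shifts $b(\nu_x)$ by that constant and leaves each $p_i$ unchanged. Hence the
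rows of the Hessian sum to zero. Finally, differentiating \eqref{eq:w} gives
$\frac M2w'(x_i)=\sum_jc_{ij}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:residual}]
Let $\Lambda=(bI-AA^\top/M^2)^{1/2}$. The equation $\tr\Lambda^{-1}=2M$
determines $b$ smoothly, by the implicit function theorem. The two sums in
$H_0$ are $\tr\Lambda$ and $\log\det(\Lambda\otimes I+I\otimes\Lambda)$. Thus
$H$ is smooth.

Put $\phi=e^{-H}$, and let subscripts denote derivatives in the $x_i$. By
invariance and continuity, we may assume that $A$ is diagonal and that
$x_1,\dots,x_m$ are positive and distinct. Changing the signs of the $i$-th row
and the $i$-th column fixes $A$, so $\square\phi$ is diagonal.

Add $Mt$ to the entry $A_{li}$. If $l=i$, then $x_i$ becomes
$(\sqrt{x_i}+t)^2$. If $l\ne i$, then to second order $x_i$ increases by
$t^2x_i/(x_i-x_l)$ and $x_l$ decreases by $t^2x_l/(x_i-x_l)$. This includes
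$l>m$, where $x_l=0$. Summing over $l$,
\[
 M^2(\square\phi)_{ii}=4x_i\phi_{ii}+2\phi_i
 +2\sum_{l\le M,\ l\ne i}\frac{x_i\phi_i-x_l\phi_l}{x_i-x_l}.
\]
Let $\omega=w_\nu+h/M$. By \eqref{eq:derivs},
\[
 \frac{\phi_i}\phi=-\frac M2\omega(x_i),\qquad
 \frac{\phi_{ii}}\phi=\frac{M^2}4\omega(x_i)^2-\frac M2\omega'(x_i)+O(1).
\]
We add and subtract the missing term $l=i$, for which the divided difference of
$x\omega$ is $\omega+x\omega'$. This gives
\[
 \frac{(\square\phi)_{ii}}\phi+1
 =1+x_i\omega(x_i)^2-\int\frac{x_i\omega(x_i)-y\omega(y)}{x_i-y}\,\nu(dy)
 -\frac{x_i\omega'(x_i)}M+O(M^{-2}).
\]
The terms of order one cancel by \eqref{eq:planar}. The terms of order $1/M$
are those in the statement.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conc}]
\emph{Convexity.} By \eqref{eq:derivs}, the Hessian of $H_0$ in all $M$
variables is the Laplacian with weights $c_{ij}\ge1/(32b^2)$. At least $M/2$ of
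these variables are pinned at zero. The Hessian in $x_1,\dots,x_k$ is therefore
at least $M/(64b^2)$ times the identity. The term containing $h$ contributes
$O(1)$. The products in \eqref{eq:P} are log-concave on $\mathcal C$, since
$K>k$ for large $M$. So (F2) applies to $P$ with $\lambda=c_1M$, for a constant
$c_1>0$.

\emph{The empirical measure.} We claim that, for each $t>0$ and large $M$,
\begin{equation}\label{eq:bulk}
 P\bigl(\dw(\nu_x,\nu_*)>t\bigr)\le e^{-c_1t^2M^2/8}.
\end{equation}
If $\alpha=0$ this is trivial, since $\dw(\nu_x,\delta_0)\le r_1\sqrt{k/M}$.
Let $\alpha>0$. Consider the logarithmic gas on ordered vectors in $[0,r_1]^k$
obtained from \eqref{eq:P} by replacing $H$ with
$\frac M2\sum_i\int_0^{x_i}w_*$. The first variation at $\rho$ of its limiting
log-density is a positive multiple of $U$. By Lemma~\ref{lem:spectrum} and
(F3), $\nu_x\to\nu_*$ in probability for this gas. The same then holds for the
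law $Q$ obtained by conditioning the gas on $\mathcal C$. Moreover,
\[
 \partial_i\log\frac{dQ}{dP}=\frac M2(w_{\nu_x}-w_*)(x_i)+\frac12h(x_i).
\]
Hence $\E_Q\|\nabla\log(dQ/dP)\|^2=o(M^3)$, and (F2) gives
$\dw(Q,P)=o(\sqrt M)$. Since $x\mapsto\dw(\nu_x,\nu_*)$ is
$M^{-1/2}$-Lipschitz, its mean under $P$ tends to zero. The concentration
inequality in (F2) now gives \eqref{eq:bulk}.

\emph{The largest coordinate.} Label the $k$ coordinates in random order and
condition on all but the first. Put $\rho'=M^{-1}\sum_{j=2}^k\delta_{x_j}$, and
let $\nu'$ be $\rho'$ completed to a probability measure by an atom at $0$. Fix
a small $t<\tau/2$. By \eqref{eq:bulk}, we may assume $\dw(\nu',\nu_*)\le t$.
The first coordinate can then range over all of $[0,r_1]$. By
\eqref{eq:derivs}, its conditional density is proportional to $e^{MU_M/2}$,
where
\[
 U_M(s)=2\int\log|s-y|\,\rho'(dy)+\frac{K-k-1}M\log s-\int_0^sw_*+o(1).
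\]
The error is uniform as $t\to0$ and $M\to\infty$. In this limit $\rho'$
converges weakly to $\rho$.

Let $J=[x_+,(x_++r_0)/2]$ and $\kappa=|J|^{-1}\int_JU-U(r_0)$. By
Lemma~\ref{lem:spectrum}, $\kappa>0$. For small $t$ and large $M$,
\[
 \sup_{[r_0,r_1]}U_M\le U(r_0)+\frac\kappa3,\qquad
 \frac1{|J|}\int_JU_M\ge U(r_0)+\frac{2\kappa}3 .
\]
For the first bound, replace $\log|s-y|$ by the larger continuous function
$\log\max(|s-y|,r_0-x_+)$. The two agree when $s\ge r_0$ and $y\le x_+$. For
the second bound, use the continuity of $y\mapsto\int_J\log|s-y|\,ds$.

Jensen's inequality on $J$ bounds the normalising constant from below. The
conditional probability of $[r_0,r_1]$ is thus at most
$r_1|J|^{-1}e^{-\kappa M/6}$. A union bound over the $k$ coordinates completes
the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}
\begin{proof}
We may take $\eta=\infty$. Passing to subsequences, we may assume that $m/d$
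converges in $[0,\infty]$. If the limit is $1$, replace $m$ by
$\lceil(1+\varepsilon/4)m\rceil$; the extra outputs can be discarded. Then
discard observations so that $n=\lceil(1+\varepsilon/2)n_*\rceil$. We are now
in the regime \eqref{eq:regime}.

Fix $h$. To apply Proposition~\ref{prop:stein}, we smooth the indicator of
$\mathcal C$. Let $\chi_0:\R\to[0,1]$ be smooth, equal to $1$ on
$(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Let $g\ge0$ be smooth, equal to $0$
on $(-\infty,r_0]$ and to $1$ on $[r_1,\infty)$. Put
\[
 \chi(A)=\chi_0\Bigl(\sum_ig(x_i)\Bigr)\,
 \chi_0\Bigl(C\sum_{j\le C}\Bigl(\int y^j\,(\nu_x-\nu_*)(dy)\Bigr)^2\Bigr).
\]
Moments determine the weak topology on $[0,r_1]$. So, for a large constant $C$,
the function $\chi$ vanishes unless $\nu_x\in\cU$. For some $t>0$, it equals
$1$ in a neighbourhood of the set
\[ \mathcal G=\{\max_ix_i\le r_0,\ \dw(\nu_x,\nu_*)\le t\}. \]
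On the support of $\chi$, the first two derivatives of $\chi$ and $H$ in $A$
are bounded by a power of $M$.

Take $\Phi\propto\chi e^{-H}$, normalised so that $f(\xi^\top\xi)$ is a
probability density. By Proposition~\ref{prop:conc}, this changes the law of
$\Xi$ by $O(e^{-cM})$ in total variation. For the same reason, the complement
of $\mathcal G$ contributes $M^{O(1)}e^{-cM}$ to the bound in
Proposition~\ref{prop:stein}. On $\mathcal G$, Proposition~\ref{prop:residual}
gives
\[
 \frac{\|\xi D(\xi^\top\xi)\|_F^2}{(N-1)f(\xi^\top\xi)^2}
 =\frac M{N-1}\int y\,\bigl(\cT_{\nu_x}h(y)-yw_{\nu_x}'(y)\bigr)^2\,\nu_x(dy)
 +O(M^{-1}).
\]
The right side is bounded, and $\nu_x\to\nu_*$ in probability. Therefore
\[
 \limsup\delta_\infty(d,m,n)\le
 \gamma^{-1/2}\,\bigl\|\cT_{\nu_*}h-yw_*'\bigr\|_{L^2(\sigma)} .
\]
By Lemma~\ref{lem:dense}, the right side can be made arbitrarily small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}
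\begin{proof}
Put the prior $\Theta=\Sigma^{-1}\sim\cW_d(\ell,I)$ on the precision matrix,
with $\ell\ge d$ to be chosen. We compare two laws of $(\Theta,Z)$. In the
\emph{actual} experiment, $Z$ is the output of an arbitrary sampler. In the
\emph{ideal} experiment, $Z=\Theta^{1/2}G$ for an independent standard Gaussian
$d\times m$ matrix $G$.

A lower bound on the distance between these laws, valid for all samplers, is
also a lower bound on every $\delta_\eta$. Indeed, suppose that a sampler has
error at most $\delta$ for $L^{(\eta)}$. Multiply both its input and its output
by $\sqrt\lambda$. The result has error at most $\delta$ for
$L^{(\lambda\eta)}$. Now average over the prior and let $\lambda\to\infty$,
using dominated convergence.

In the actual experiment, $Z$ and $\Theta$ are independent given $X$. Hence
\begin{equation}\label{eq:posterior}
 \Theta\mid(X,Z)\ \sim\ \cW_d(n+\ell,B^{-1}),\qquad B=I+W .
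\end{equation}
Our tests use the matrices $S=Z^\top\Sigma Z$ and $R=Z^\top Z$. We may assume
that $\varepsilon<1/4$ and that $m/d$ converges in $[0,\infty]$. We may also
increase $n$, since this cannot increase $\delta_\eta$.

\medskip\noindent\textbf{Case 1: $m/d$ has a limit in $(0,\infty)$.}
Take $n=\lfloor(1-\varepsilon)n_*\rfloor$ and $\ell=2d$. Then
$(k,K,N)/M\to(\alpha,\beta,\gamma)$, where all three limits are positive and
$\gamma^{1/3}<\alpha^{1/3}+\beta^{1/3}$. We construct a statistic that
estimates a non-negative quantity in the actual experiment, but has a negative
limit in the ideal one.

\emph{Step 1: a negative coefficient.} Define
\[
 \kappa_j=\frac1j\,[u^{j-1}]\bigl((\alpha+u)(\beta+u)(\gamma-u)\bigr)^j .
\]
By Lagrange inversion, $u(t)=\sum_{j\ge1}\kappa_jt^j$ is the local inverse of
$1/F$ at $0$. By \eqref{eq:sign}, $1/F$ maps $[0,\gamma)$ onto $[0,\infty)$
with positive derivative. So $u(t)$ continues analytically along $[0,\infty)$
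and stays below $\gamma$.

Suppose that all $\kappa_j$ were non-negative. By Pringsheim's theorem, the
series would have infinite radius of convergence. Then
$\gamma>u(t)\ge\alpha\beta\gamma\,t$ for all $t>0$, which is impossible. We
fix $j$ with $\kappa_j<0$.

\emph{Step 2: the statistic.} For a polynomial $\psi$ on symmetric matrices,
let $\cE_{s,S}[\psi(V)]$ be the expectation of $\psi(V)$ when $V$ is Wishart
with $s$ degrees of freedom and scale $S$. This is a polynomial in $s$, which
defines it for all real $s$. Put $a=n+\ell-d-1$ and
\[ T=M^{-2j-1}\,\cE_{-a,S}\bigl[\tr(-V-R)^j\bigr]. \]
By Wick's formula, $\cE_{s,S}[\tr(V+R)^j]$ is a sum of a fixed number of terms.
Each term is $s^e$ times a product of $t$ traces of words in $S$ and $R$. If
these words contain $i$ letters $S$ in total, then they contain $j-i$ letters
$R$, and $e+t\le i+1$. This inequality is Euler's formula for the surface
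obtained by gluing the sides of one $2i$-gon in pairs. It follows that $T$ is a
polynomial, of bounded degree and with bounded coefficients, in the normalised
traces $M^{-1}\tr$ of words in $S/M$ and $R/M^2$.

\emph{Step 3: the actual experiment.} Let $\partial$ be the symmetric gradient
in $\Theta$, normalised by $\partial\tr(V\Theta)=V$. Differentiating the
normalising constant of the Wishart density gives
\[
 (\det\Theta)^{s/2}\,\psi(-2\partial)\,(\det\Theta)^{-s/2}
 =\cE_{s,\Theta^{-1}}[\psi(V)]
\]
for large integers $s$. Both sides are polynomials in $s$, so the identity
holds at $s=-a$. The density in \eqref{eq:posterior} is proportional to
$(\det\Theta)^{a/2}e^{-\tr(B\Theta)/2}$. If $a/2>\deg\psi$, integration by
parts produces no boundary terms, and gives
\[ \E\bigl[\cE_{-a,\Sigma}[\psi(V)]\bigm|X,Z\bigr]=\psi(-B). \]
Choose $\psi(V)=\tr(-Z^\top VZ-Z^\top Z)^j$. We obtain
\begin{equation}\label{eq:positive}
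 \E[T\mid X,Z]=M^{-2j-1}\tr(Z^\top WZ)^j\ \ge\ 0 .
\end{equation}

By \eqref{eq:posterior}, we may write $S=Y^\top(\Gamma\Gamma^\top)^{-1}Y$. Here
$Y=B^{1/2}Z$, and $\Gamma$ is a standard Gaussian $d\times(n+\ell)$ matrix
independent of $(X,Z)$. Note that
\[ \|R\|\le\|Y\|^2\le\|\Gamma\|^2\|S\| . \]
Since $n+\ell\ge3d$, each fixed moment of $\|\Gamma\|^2/M$ and of
$M\|(\Gamma\Gamma^\top)^{-1}\|$ is bounded for large $M$. Suppose that
$\|Y\|\le CM$. Then the gradient in $\Gamma$ of each normalised trace in Step 2
has Frobenius norm at most $M^{-1}$ times a polynomial in these two variables.
By (F1), $\operatorname{Var}(T\mid X,Z)=O(M^{-2})$ on this event.

Consider the event
\[ \mathcal A=\{\|S\|\le4M,\ T\le\kappa_j/2\}. \]
If $C$ is a large constant, the probability that $\|S\|\le4M$ and $\|Y\|>CM$
tends to zero. By \eqref{eq:positive} and Chebyshev's inequality, $\mathcal A$
has probability $o(1)$ in the actual experiment, uniformly over samplers.

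\emph{Step 4: the ideal experiment.} Now $S=G^\top G$ and
$R=G^\top\Theta G$. Given $G$, the matrix $R$ has law $\cW_m(\ell,S)$. Degrees
of freedom add when independent Wishart matrices with a common scale are added.
Being polynomial in $s$, this identity extends to $s=-a$. Since $\ell-a=1-N$,
\[
 \E T=(-1)^jM^{-2j-1}\,\Pi_j(m,d,1-N),\qquad
 \Pi_j(m,d,s)=\E\,\cE_{s,G^\top G}[\tr V^j].
\]
For a positive integer $s$, we have $\Pi_j=\E\tr(G^\top G_1G_1^\top G)^j$, with
$G_1$ an independent standard Gaussian $d\times s$ matrix. This is a polynomial
of degree $2j+1$ in $(m,d,s)$. Its top-degree part is the Fuss--Narayana
polynomial
\[ \frac1j\,[u^{j-1}]\bigl((m+u)(d+u)(s+u)\bigr)^j ; \]
see \cite{LS}. The top-degree part is the same for real and complex entries,
since only planar pairings contribute to it. Hence $\E T\to\kappa_j$.

Writing $\Theta$ as a Gaussian Gram matrix and applying (F1) gives
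$\operatorname{Var}T=O(M^{-2})$. Also $\|S\|\le4M$ with probability tending to
one, because $(\sqrt d+\sqrt m)^2\le2M$. Thus $\mathcal A$ has probability
$1-o(1)$ in the ideal experiment, and $\delta_\eta\to1$.

\medskip\noindent\textbf{Case 2: $m/d$ tends to $0$ or $\infty$.}
If $m/d\to0$, then $n_*\sim2d$, and we keep only one output. If $m/d\to\infty$,
then $n_*\sim m$. In that case we restrict to
$\Sigma=\operatorname{diag}(s,1,\dots,1)$ and keep only the first coordinate,
which gives a sampler in dimension one. In both situations it suffices to treat
\[ k=1,\qquad K\to\infty,\qquad N=\lfloor(1-\varepsilon/2)K\rfloor . \]

Take $\ell=K$ and $T=\sqrt K\,(\log\tr S-\frac12\log\tr R)$, with $T=\infty$ if
$Z=0$. In the ideal experiment, $\tr S$ and $\tr R/\tr S$ are independent
$\chi^2_K$ variables. So $T$ converges in law to $\cN(0,1)$.

In the actual experiment, \eqref{eq:posterior} shows that, given $(X,Z)$ with
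$Z\neq0$, the ratio $\tr(Z^\top BZ)/\tr S$ has law $\chi^2_{N+K+1}$
\cite[Theorem 3.2.12]{Muirhead}. Thus $T$ is conditionally a translate of one
fixed variable, whose law tends to $\cN(0,v)$ with $v=2/(2-\varepsilon/2)>1$.
The probability that $|T|\le1$ is therefore at most $\cN(0,v)([-1,1])+o(1)$.
This is smaller than its ideal value by a positive constant.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:net} and Proposition~\ref{prop:plugin}}
\begin{proof}[Proof of Theorem~\ref{thm:net}]
With $t=d/(d+m)$, we have $n_*/(d+m)=t+(t^{1/3}+(1-t)^{1/3})^3$. The two terms
are at most $1$ and $4$, and they attain these values at different points. The
maximum over $[0,1]$ is thus less than $5$, and the first claim follows from
Theorem~\ref{thm:main}(i).

For the converse, suppose first that $m\ge d$, so that $n\le2cm$. Compare the
empty networks with masses $1$ and $1+(md)^{-1/2}$. By Pinsker's inequality,
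the two input laws are at distance $O(\sqrt c)$. The statistic $\|Z\|_F^2$
separates the two target laws by an absolute constant. A sampler cannot
increase total variation distance, so the claim follows for small $c$.

Now let $m<d$, so that $n\le2cd$, and keep only one output. Setting aside an
isolated vertex if necessary, assume $d=2r$. Let $\zeta$ be uniform on
$\{\pm1\}^r$, and give the vertices the signs $(\zeta,-\zeta)$. Join vertices
of equal sign by edges of weight $1/r$, and take $\mu=1$.

Identify the subspace $\{(y,-y)\}$ isometrically with $\R^r$. On it, the
precision matrix is $2I-\zeta\zeta^\top/r$ and the covariance is
$\frac12(I+\zeta\zeta^\top/r)$. The orthogonal component of the field is
independent of this component and of $\zeta$. We may therefore work in $\R^r$
and write the observations as
\[
 X_l=\frac1{\sqrt2}\Bigl(\frac{g_l\,\zeta}{\sqrt r}+G_l\Bigr),\qquad
 g_l\sim\cN(0,1),\quad G_l\sim\cN(0,I_r).
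\]
Consider the event
\[
 \mathcal A=\Bigl\{\frac1r\sum_iZ_i^2\ge1.9,\quad\frac1r\sum_iZ_i^4\le13,\quad
 |\langle\zeta,Z\rangle|\le\sqrt r\Bigr\}.
\]
Under the target law, the two averages tend to $2$ and $12$, and
$\langle\zeta,Z\rangle/\sqrt r$ is standard normal. So the probability of
$\mathcal A$ tends to $\cN(0,1)([-1,1])>0.68$.

For the output of a sampler, condition on $(X,g,Z)$. The signs $\zeta_i$ are
then independent, with means $\tanh\theta_i$, where
$\theta_i=\sqrt{2/r}\sum_lg_l(X_l)_i$. We have $\E\theta_i^2=O(c)$. If the
first two conditions in $\mathcal A$ hold, the conditional variance of
$\langle\zeta,Z\rangle/\sqrt r$ is
\[
 \frac1r\sum_iZ_i^2(1-\tanh^2\theta_i)
 \ge1.9-\Bigl(\frac{13}r\sum_i\theta_i^2\Bigr)^{1/2}.
\]
By Markov's inequality, the right side is at least $3/2$ outside an event of
probability $O(c)$. The Berry--Esseen theorem then bounds the probability of
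$\mathcal A$ by
\[ \cN(0,3/2)([-1,1])+O(c)+O(r^{-1/2}). \]
The first term is less than $0.59$. This proves the claim for small $c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
The statistic $T=d\,\tr\bigl((Z^\top Z)^2\bigr)/(\tr Z^\top Z)^2$ does not
depend on $t$. Let $Z=\Omega^{1/2}G$, where $\Omega$ has bounded condition
number. The first two Wishart moments and (F1) give
\[ T=1+\frac{d\,\tr(\Omega^2)}{(\tr\Omega)^2}+O_{\mathbb P}(1/d). \]
Under the target law $\Omega=I$, so $T=2+O_{\mathbb P}(1/d)$.

For the vanilla sampler, $\Omega=W^{-1}$. With probability tending to one, the
eigenvalues of $W/n$ lie in a fixed compact subset of $(0,\infty)$ and have
empirical variance $(1+o(1))d/n$. Their reciprocals then also have empirical
variance of order $d/n$. Hence $T\ge2+c\,d/n-O_{\mathbb P}(1/d)$ for some
$c>0$. Since $d/n\gg1/d$, the statistic $T$ separates the two laws.
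\end{proof}

\end{document}
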